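\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sm}{\operatorname{Sm}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Failure Sets of Error Bounds for Inequalities\\ in Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex inequalities, and for certain convex-composite ones, local error bounds are characterized by a dual condition on Fr\'echet normals and subgradients at points of the solution set. For a general lower semicontinuous inequality this condition is not sufficient. We ask on which part of a given solution set the error bound can fail while the dual condition holds everywhere, and we give the answer in every Asplund space. Call a boundary point smooth if, near it, the solution set is a manifold of finite codimension or one side of a hypersurface, strictly differentiable at that point. A closed subset of the boundary is such a failure set if and only if its smooth points form a meager subset of the boundary. At a generic smooth point, the dual condition at that point alone characterizes the error bound and gives its exact modulus, with no regularity assumption on the function. The same classification holds for subtransversality under the strong conical hull intersection property.
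\end{abstract}

\section{Introduction}

This paper examines how much of the error bound property of an inequality $f(x)\le 0$ can be detected at the points of its solution set $S$. An error bound estimates the distance to $S$ by a multiple of the residual $f_+:=\max\{f,0\}$. Hoffman \cite{Hof} proved such an estimate for linear systems, and Robinson \cite{Rob} for convex systems under boundedness and interiority assumptions. Error bounds have since become standard tools in sensitivity analysis, exact penalization and the convergence theory of algorithms; see \cite{CK,Pang}.

Dual criteria for error bounds are of two kinds. Those of the first kind use slopes or subgradients at points outside $S$ and apply to all lower semicontinuous functions \cite{AC,FHKO,Iof}. Those of the second kind compare normals to $S$ with subgradients at points of $S$. Lewis and Pang \cite{LP} showed that the basic constraint qualification (BCQ) is necessary for an error bound of a convex inequality. Zheng and Ng obtained a characterization by means of its quantitative form, the strong BCQ \cite{ZN04}, and later treated subsmooth data \cite{ZN08,ZN09}. Wei and Yao \cite{WY} studied Fr\'echet and Clarke versions of both qualifications. Li, Meng and Yang \cite{LMY} bounded the error bound modulus of a regular Lipschitz function on one side by a quantity computed from a single subdifferential. Their bound can be strict even for convex functions, and they proved equality for convex functions under further assumptions.

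Our starting point is the work of Wei, Th\'era and Yao \cite{WTY}; see also \cite{WTYchip,WTYsub}. They proved necessary conditions of the second kind for lower semicontinuous inequalities in Asplund spaces. They showed that such conditions are sufficient for a convex function composed with a smooth map having a surjective derivative. They also noted, by an example in which $S$ is a single point, that sufficiency can fail \cite[Remark 3.1]{WTY}. The sufficiency results that we know for these conditions all assume some form of convexity or subsmoothness of the data. We make no such assumption and ask how extensive the failure can be.

\begin{quote}
\emph{Given a closed set $S$, on which subsets of $S$ can the local error bound fail, for an inequality that has solution set $S$ and satisfies the Fr\'echet dual condition at every point of $S$?}
\end{quote}

The answer is Theorem \ref{thm:main}. A closed subset $E$ of the boundary of $S$ occurs if and only if the smooth points of $S$ (Definition \ref{def:smooth}) that lie in $E$ form a meager subset of the boundary. In that case $E$ is the failure set of a $1$-Lipschitz function which has, at every point of $S$, the same Fr\'echet subdifferential as the distance function to $S$.

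For example, if $S\subseteq\R^n$ is semialgebraic or convex, then the dual condition forces an error bound on a dense open part of the boundary, whatever $f$ is, and every closed nowhere dense set can be exceptional. If $S$ is the positive cone of $\ell_2$, the error bound can fail at every point. Genericity refers here to the points of a fixed solution set. The data are not perturbed, in contrast with results such as \cite{BHP}.

Two classical Baire category arguments enter the proofs. One is the argument behind Collingwood's maximality theorem for cluster sets \cite{CL}. The other is Fort's generic continuity theorem \cite{Fort}, which we use in the spirit of Choquet's theorem on contingents and paratingents \cite{Cho}. We prove the versions that we need. Nonseparable spaces are handled with the Asplund generators of C\'uth and Fabian \cite{CF}.

Section 2 contains the notation and four lemmas. In Section 3 we prove generic sufficiency at smooth points (Theorem \ref{thm:generic}), a structure theorem for closed sets (Theorem \ref{thm:structure}) and the classification of failure sets, followed by its consequences. Section 4 concludes the paper.

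\section{Preliminaries}

Let $\X$ be a real Banach space, $\X^*$ its dual and $\B_{\X^*}$ the closed dual unit ball. We write $\B(x,r)$ for an open ball and $d_A(x):=\inf_{a\in A}\|x-a\|$, with $d_\emptyset=+\infty$. The Fr\'echet normal cone to a closed set $A$ at $x\in A$, and the Fr\'echet subdifferential of a function $f$ that is finite at $x$, are
\begin{align*}
\hat N(A,x)&:=\{x^*\in\X^*:\langle x^*,u-x\rangle\le o(\|u-x\|)\text{ as }u\to x,\ u\in A\},\\
\hat\partial f(x)&:=\{x^*\in\X^*:\langle x^*,u-x\rangle\le f(u)-f(x)+o(\|u-x\|)\text{ as }u\to x\}.
\end{align*}
Both sets are convex and norm closed. Their limiting counterparts $N(A,x)$ and $\partial f(x)$ (see \cite{Mor}) appear only in remarks. By \cite[Corollary 1.96]{Mor},
\begin{equation}\label{eq:dist}
\hat\partial d_A(x)=\hat N(A,x)\cap\B_{\X^*}\qquad(x\in A).
\end{equation}

In the whole paper, $S$ is a closed set with $\emptyset\ne S\ne\X$, and
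\[
\Gamma:=\operatorname{bd}(S),\qquad K(x):=\hat N(S,x)\cap\B_{\X^*}\quad(x\in S).
\]
For subsets of $\Gamma$, the words \emph{open, dense, nowhere dense, meager} and \emph{residual} refer to the complete metric space $\Gamma$. A connected set that misses $\Gamma$ is either contained in $S$ or disjoint from $S$. In particular, $d_S=d_\Gamma$ outside $S$.

The first lemma is the approximate projection theorem of Zheng and Ng \cite[Theorem 3.1]{ZN08}.

\begin{lemma}\label{lem:proj}
Let $\X$ be an Asplund space, $u\notin S$ and $\beta\in(0,1)$. There are $z\in\Gamma$ and $z^*\in\hat N(S,z)$ with $\|z^*\|=1$ and
\[
\beta\|u-z\|<\min\{d_S(u),\langle z^*,u-z\rangle\}.
\]
\end{lemma}

The second lemma produces weakly null sequences one term at a time.

\begin{lemma}\label{lem:weak}
Let $\X$ be an Asplund space. To each finite set $C\subseteq\X$ and each $n\in\N$ one can assign a closed subspace $M(C,n)$ of finite codimension so that the following holds. If $w_k$ are unit vectors, $C_k\supseteq\{w_1,\dots,w_{k-1}\}$ are finite sets, $n_k\to\infty$ and $w_k\in M(C_k,n_k)$ for all $k$, then $w_k\to0$ weakly.
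\end{lemma}

\begin{proof}
By \cite[Definition 2.2 and Theorem 2.3]{CF}, there is a map $G$ from countable subsets of $\X$ to countable subsets of $\X^*$ with two properties. The restrictions of the elements of $G(D)$ to the closed span of $D$ are norm dense in the dual of that span, and $G(\bigcup_jD_j)=\bigcup_jG(D_j)$ for every increasing sequence $(D_j)$.

For each nonempty finite set $C'$, fix an enumeration of $G(\operatorname{span}_{\mathbb Q}C')$. Let $M(C,n)$ be the common kernel of the first $n$ terms of the enumerations belonging to the nonempty sets $C'\subseteq C$, with $M(\emptyset,n):=\X$. Given $(w_k)$ as in the statement, put $D_j:=\operatorname{span}_{\mathbb Q}\{w_1,\dots,w_j\}$. Each element of $\bigcup_jG(D_j)$ vanishes at $w_k$ for all large $k$. These elements restrict to a dense subset of the dual of the closed span of $(w_k)$, and the conclusion follows.
\end{proof}

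\begin{definition}\label{def:smooth}
A point $x\in\Gamma$ is a \emph{smooth point} of $S$ if there are an open neighborhood $V$ of $x$, an integer $m\ge1$ and a map $\psi:V\to\R^m$ such that $\psi(x)=0$, $\psi$ is strictly differentiable at $x$, $\nabla\psi(x)$ is surjective, and
\[
S\cap V=\psi^{-1}(\Lambda),\qquad\text{where either }\Lambda=\{0\},\text{ or }m=1\text{ and }\Lambda=(-\infty,0].
\]
The set of smooth points is denoted by $\Sm(S)$.
\end{definition}

\begin{lemma}\label{lem:smooth}
If $x\in\Sm(S)$, then $\hat N(S,x)$ is a finite-dimensional subspace or a ray, and
\[
d_S(x+h)=\max_{x^*\in K(x)}\langle x^*,h\rangle+o(\|h\|)\qquad(h\to0).
\]
\end{lemma}

\begin{proof}
The set $T:=\nabla\psi(x)^{-1}(\Lambda)$ is a closed subspace of finite codimension or a closed half-space. By the Lyusternik--Graves theorem \cite[Theorem 1.57]{Mor}, there is $\kappa>0$ such that $d_{\psi^{-1}(y)}(u)\le\kappa\|\psi(u)-y\|$ for $(u,y)$ near $(x,0)$. Taking $u=x+w$ and $y=\nabla\psi(x)w$ gives $d_S(x+w)=o(\|w\|)$ for $w\in T$.

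Conversely, if $s\in S$ tends to $x$, then $\nabla\psi(x)(s-x)$ is within $o(\|s-x\|)$ of $\Lambda$. By surjectivity, $d_T(s-x)=o(\|s-x\|)$.

Apply these two estimates to points $w\in T$ and $s\in S$ that realize $d_T(h)$ and $d_S(x+h)$ up to $\|h\|^2$. Since $\|w\|$ and $\|s-x\|$ are $O(\|h\|)$, we obtain $d_S(x+h)=d_T(h)+o(\|h\|)$. By \eqref{eq:dist}, $K(x)=\hat\partial d_T(0)=T^\circ\cap\B_{\X^*}$, where $T^\circ$ is the polar cone. The support function of this set is $d_T$.
\end{proof}

Our last lemma is a version of Collingwood's maximality theorem \cite{CL} for arbitrary closed sets.

\begin{lemma}\label{lem:cluster}
Let $\rho:\X\setminus S\to[0,+\infty)$ be any function, and put $\bar\rho(x):=\limsup_{u\to x,\,u\notin S}\rho(u)$ for $x\in\Gamma$. For every $x$ in a residual subset of $\Gamma$ there are points $u_n\notin S$ with
\[
u_n\to x,\qquad \frac{\|u_n-x\|}{d_S(u_n)}\to1,\qquad\rho(u_n)\to\bar\rho(x).
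\]
\end{lemma}

\begin{proof}
For $q\in\mathbb Q$ and $n\in\N$, let $O_{q,n}$ be the set of $x\in\Gamma$ for which some $u\notin S$ satisfies
\[
\rho(u)>q\quad\text{and}\quad\|u-x\|<\min\{1/n,(1+1/n)d_S(u)\}.
\]
This set is open, so $\cl(O_{q,n})\setminus O_{q,n}$ is nowhere dense. Let $x\in\Gamma$ lie in none of these countably many nowhere dense sets.

Fix $n$ and a rational $q<\bar\rho(x)$. There are points $u\notin S$ arbitrarily close to $x$ with $\rho(u)>q$. For each of them there is $x'\in\Gamma$ with $\|u-x'\|<(1+1/n)d_S(u)$. As $u\to x$, the points $x'$ tend to $x$ and eventually belong to $O_{q,n}$. Hence $x\in\cl(O_{q,n})$, and so $x\in O_{q,n}$.

Now take rationals $q_n<\bar\rho(x)$ tending to $\bar\rho(x)$, and let $u_n$ be a point witnessing $x\in O_{q_n,n}$.
\end{proof}

\section{Main Results}

We first show that the dual condition is sufficient at generic smooth points. We then identify the two ways in which a closed set can fail to be generically smooth, and use each of them to hide a failure of the error bound from all Fr\'echet normals.

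\medskip
\emph{In this section $\X$ is an Asplund space, except in Theorem \ref{thm:generic} and Remark \ref{rem:sharp}(b). A defining function of $S$ is a lower semicontinuous function $f:\X\to\R\cup\{+\infty\}$ for which $S$ is the solution set of}
\begin{equation}\label{eq:ineq}
\boxed{\,f(x)\le0.\,}
\end{equation}

Inequality \eqref{eq:ineq} has a \emph{local error bound} at $x\in S$ if $d_S\le\tau f_+$ near $x$ for some $\tau>0$. The infimum of such $\tau$ is the \emph{modulus} $\tau(f,x)$, where $\inf\emptyset=+\infty$. For $x\in\Gamma$,
\begin{equation}\label{eq:mod}
\tau(f,x)=\limsup_{u\to x,\ u\notin S}\frac{d_S(u)}{f(u)}.
\end{equation}
The \emph{failure set} of $f$ is $\{x\in S:\tau(f,x)=+\infty\}$. It is a closed subset of $\Gamma$.

We say that $f$ satisfies the \emph{BCQ} at $x\in S$ if
\begin{equation}\label{eq:bcq}
\hat N(S,x)\subseteq[0,+\infty)\,\hat\partial f_+(x),
\end{equation}
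and we define the strong BCQ constant
\[
\sigma(f,x):=\inf\{\tau>0:\hat N(S,x)\cap\B_{\X^*}\subseteq\tau\,\hat\partial f_+(x)\}.
\]
If $d_S\le\tau f_+$ near $x$, then $\hat\partial d_S(x)\subseteq\tau\hat\partial f_+(x)$. Hence \eqref{eq:dist} gives the known inequality
\begin{equation}\label{eq:nec}
\sigma(f,x)\le\tau(f,x).
\end{equation}

\begin{remark}
The condition in \cite[Theorem 3.4]{WTY} is $K(x)\subseteq[0,\tau]\hat\partial f(x)$. When $f(x)=0$ it implies $K(x)\subseteq\tau\hat\partial f_+(x)$, and when $f\ge0$ the two inclusions coincide. Our counterexamples will be nonnegative. Thus the classification below is also valid for that condition, among functions vanishing on $\Gamma$.

We use $f_+$ because \eqref{eq:bcq} is always necessary for an error bound. The form with $\hat\partial f$ is not, as $f(x)=\min\{x,2x\}$ on $\R$ shows. For the usual residual of finitely many smooth equations and inequalities in $\R^n$, \eqref{eq:bcq} is Guignard's constraint qualification.
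\end{remark}

\begin{theorem}\label{thm:generic}
Let $\X$ be any Banach space and $f$ a defining function of $S$. There is a residual set $\Gamma_f\subseteq\Gamma$ such that, for every $x\in\Gamma_f\cap\Sm(S)$,
\[
\tau(f,x)=\sigma(f,x),
\]
and \eqref{eq:ineq} has a local error bound at $x$ if and only if $f$ satisfies the BCQ at $x$.
\end{theorem}

\begin{proof}
Let $\Gamma_f$ be the set given by Lemma \ref{lem:cluster} for $\rho=d_S/f$. Fix $x\in\Gamma_f\cap\Sm(S)$ and the corresponding sequence $(u_n)$. By Lemma \ref{lem:smooth}, there are $x_n^*\in K(x)$ with
\[
\langle x_n^*,u_n-x\rangle=d_S(u_n)+o(\|u_n-x\|).
\]
The set $K(x)$ is norm compact, so we may assume that $x_n^*\to x^*\in K(x)$ in norm.

Suppose that $K(x)\subseteq\tau\hat\partial f_+(x)$ for some $\tau>0$. Since $\|u_n-x\|/d_S(u_n)\to1$,
\[
\tau f(u_n)\ge\langle x^*,u_n-x\rangle-o(\|u_n-x\|)=(1-o(1))\,d_S(u_n).
\]
By \eqref{eq:mod}, $\tau(f,x)=\lim_n\rho(u_n)\le\tau$. Together with \eqref{eq:nec}, this proves the equality.

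It remains to check that the BCQ at $x$ implies $\sigma(f,x)<+\infty$. By Lemma \ref{lem:smooth}, $K(x)$ lies in the convex hull of finitely many elements of $\hat N(S,x)$. The set $\hat\partial f_+(x)$ is convex and contains $0$. Under the BCQ, a sufficiently large multiple of it contains all these elements, and hence contains $K(x)$.
\end{proof}

For the converse we use two approximate regularity properties. Given $\eps>0$, let $A_\eps$ be the set of $x\in\Gamma$ for which there is $r>0$ such that
\begin{equation}\label{eq:A}
d_S(a+t(b-a))\le\eps t\|b-a\|\qquad\forall a,b\in S\cap\B(x,r),\ t\in[0,1].
\end{equation}
Let $F_\eps$ be the set of $x\in\Gamma$ for which there are $r>0$ and a closed subspace $M$ of finite codimension such that
\begin{equation}\label{eq:F}
d_S(a+v)\le\eps\|v\|\qquad\forall a\in S\cap\B(x,r),\ v\in M\cap\B(0,r).
\end{equation}
Both sets are open and increase with $\eps$. Property \eqref{eq:A} is a fixed-$\eps$ form of approximate convexity, or subsmoothness, of sets \cite{ADT,NP}. Property \eqref{eq:F} is related to the compactly epi-Lipschitzian property (see \cite{BLM}); it is automatic in finite dimensions, where one can take $M=\{0\}$.

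We call a nonempty open set $U\subseteq\Gamma$ \emph{rough} if, for some $\eps>0$, either $U\cap A_\eps=\emptyset$ or $U\cap F_\eps=\emptyset$.

\begin{theorem}\label{thm:structure}
If an open set $U\subseteq\Gamma$ contains no rough set, then $U\setminus\Sm(S)$ is meager.
\end{theorem}

\begin{proof}
By hypothesis, all the open sets $A_\eps\cap U$ and $F_\eps\cap U$ are dense in $U$. Hence
\[
R:=U\cap\bigcap_{n\in\N}(A_{1/n}\cap F_{1/n})
\]
is dense in $U$, and $U\setminus R$ is meager.

\medskip
\emph{Step 1: compactness of normals.} Let $x\in R$ and $\eps>0$. Choose $r$ and $M$ for which \eqref{eq:A} and \eqref{eq:F} hold. Let $a\in S\cap\B(x,r)$ and $a^*\in K(a)$. By \eqref{eq:dist}, $\langle a^*,h\rangle\le\liminf_{t\downarrow0}d_S(a+th)/t$ for every $h$. Therefore
\begin{equation}\label{eq:sub}
\langle a^*,b-a\rangle\le\eps\|b-a\|\qquad\forall b\in S\cap\B(x,r),
\end{equation}
and $\|a^*|_M\|\le\eps$. The latter inequality says that $a^*$ is within $\eps$ of the finite-dimensional space $M^\perp$.

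Now let $a_k\to x$ in $S$ and $a_k^*\in K(a_k)$. Since $\eps$ was arbitrary, the sequence $(a_k^*)$ is totally bounded, so it has a norm convergent subsequence. Passing to the limit in \eqref{eq:sub} for each $\eps$ shows that the limit belongs to $K(x)$.

It follows that $K(x)$ is norm compact and that, for every $\eps>0$,
\begin{equation}\label{eq:usc}
K(a)\subseteq K(x)+\eps\B_{\X^*}\quad\text{for all }a\in S\text{ near }x.
\end{equation}
Moreover, Lemma \ref{lem:proj} provides unit normals at points tending to $x$. Hence $K(x)$ contains a unit vector.

\medskip
\emph{Step 2: generic flatness of the boundary.} For $x\in R$, let $p_n(x)<+\infty$ be the largest cardinality of a subset of $K(x)$ whose mutual distances are at least $1/n$. By Step 1, $p_n$ is upper semicontinuous on $R$. In any nonempty relatively open subset of $R$, the points where the integer-valued function $p_n$ is minimal therefore form a nonempty relatively open set. Thus $p_n$ is locally constant on a dense relatively open subset of $R$. Let $R_0$ be the intersection of these subsets over $n$. Then $U\setminus R_0$ is meager, and it suffices to prove that $R_0\subseteq\Sm(S)$.

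Fix $x\in R_0$ and $n\in\N$, and let $a_k\to x$ in $R$. For large $k$, the set $K(a_k)$ contains $p_n(x)$ points with mutual distances at least $1/n$. Along a subsequence they converge to a family of the same kind in $K(x)$. That family is maximal, so every point of $K(x)$ is within $1/n$ of it. As the sequence $(a_k)$ was arbitrary,
\[
K(x)\subseteq K(a)+\tfrac2n\B_{\X^*}\quad\text{for all }a\in R\text{ near }x.
\]
Combine this with \eqref{eq:sub}. For every $\eps>0$ we obtain $r>0$ such that
\begin{equation}\label{eq:flat}
\langle x^*,b-a\rangle\le\eps\|b-a\|\qquad\forall x^*\in K(x),\ a\in\Gamma\cap\B(x,r),\ b\in S\cap\B(x,r).
\end{equation}
Indeed, this follows first for $a\in R$, and then for $a\in\Gamma$ because $R$ is dense in $U$.

We translate so that $x=0$ and distinguish two cases.

\medskip
\emph{Step 3: the case $K(0)\ne-K(0)$.} Choose a unit vector $x^*\in K(0)$ with $-x^*\notin\hat N(S,0)$. There are $\delta\in(0,1/4)$ and points $b\in S$ arbitrarily close to $0$ with $\langle x^*,b\rangle<-\delta\|b\|$. Take $r$ from \eqref{eq:flat} for $\eps=\delta$, and put
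\[
W:=\{h\in\B(0,r):\langle x^*,h\rangle<-\delta\|h\|\}.
\]
The convex set $W$ meets $S$, and it misses $\Gamma$ by \eqref{eq:flat} with $b=0$. Hence $W\subseteq S\setminus\Gamma$. By \eqref{eq:flat} with $a=0$, the set $-W$ misses $S$.

Choose $e$ with $\langle x^*,e\rangle=1$ and $\|e\|\le2$. Let $l\in\ker x^*$ with $\|l\|<r/3$. The segment $\{l+se:|s|\le r/3\}$ lies in $\B(0,r)$ and joins $W$ to $-W$, so it meets $\Gamma$. It does so only once, because two such parameters satisfy $|s-s'|\le2\delta|s-s'|$ by \eqref{eq:flat}. Denote the intersection point by $l+\phi(l)e$. Then $\phi(0)=0$ and, by connectedness, a point $l+se$ of the segment belongs to $S$ exactly when $s\le\phi(l)$.

By \eqref{eq:flat}, the inequality
\[
|\phi(l)-\phi(l')|\le\eps\big(\|l-l'\|+2|\phi(l)-\phi(l')|\big)
\]
holds with $\eps=\delta$, so $\phi$ is Lipschitz. It then holds with any $\eps>0$ for sufficiently small $l,l'$. Thus $\phi$ is strictly differentiable at $0$ with derivative zero. The map $\psi(l+se):=s-\phi(l)$ shows that $0\in\Sm(S)$.

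\medskip
\emph{Step 4: the case $K(0)=-K(0)$.} By Step 1, $\hat N(S,0)$ is a nonzero subspace with compact unit ball. It therefore equals $L^\perp$ for a closed subspace $L$ of finite codimension $m\ge1$. Write $\X=L\oplus Z$, with projections $P$ onto $L$ and $Q$ onto $Z$. We have $\max_{x^*\in K(0)}\langle x^*,h\rangle=d_L(h)\ge\|Qh\|/\|Q\|$. Hence \eqref{eq:flat} gives, for every $\eps>0$, a radius $r$ such that
\begin{equation}\label{eq:Q}
\|Q(b-a)\|\le\eps\|b-a\|\qquad\forall a\in\Gamma\cap\B(0,r),\ b\in S\cap\B(0,r).
\end{equation}

First we show that $S=\Gamma$ near $0$. Take $r$ from \eqref{eq:Q} for $\eps=1/4$. Let $b\in S\cap\B(0,r/4)$, let $e\in Z$ be a unit vector and put $b':=b+\frac r2e$. Then $\|b'\|<3r/4$ and $\|Qb'\|\ge r/2-r/16>\|b'\|/4$, so $b'\notin S$ by \eqref{eq:Q}. The segment $[b,b']$ thus contains a point $a=b+te\in\Gamma$ with $t\ge0$. By \eqref{eq:Q}, $t\le t/4$, and so $b\in\Gamma$. It now follows from \eqref{eq:Q} that $P$ is injective on $S\cap\B(0,r/4)$.

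Next we claim that for every $\eps>0$ there is $r>0$ such that
\begin{equation}\label{eq:tang}
d_S(a+v)\le8\eps\|v\|\qquad\forall a\in S\cap\B(0,r),\ v\in L\cap\B(0,r).
\end{equation}
Suppose that $u:=a+v\notin S$, and take $z,z^*$ from Lemma \ref{lem:proj} with $\beta=1/2$. Then $\|u-z\|\le2\|v\|$ and $\|a-z\|\le3\|v\|$. For small $r$, \eqref{eq:usc} gives $\langle z^*,v\rangle\le\eps\|v\|$, and \eqref{eq:sub} gives $\langle z^*,a-z\rangle\le3\eps\|v\|$. Hence $d_S(u)\le\|u-z\|\le2\langle z^*,u-z\rangle\le8\eps\|v\|$, as claimed.

Choose $\eps$ with $9\eps\max\{1,\|P\|\}\le1/2$. Choose $r$ so small that \eqref{eq:tang} holds, $S\cap\B(0,r)\subseteq\Gamma$, and $P$ is injective on $S\cap\B(0,r)$. Let $l\in L$ with $\|l\|<r/4$. Starting from $a_0:=0$, put $v_k:=l-Pa_k$ and use \eqref{eq:tang} to select $a_{k+1}\in S$ with $\|a_{k+1}-a_k-v_k\|\le9\eps\|v_k\|$. Since $v_{k+1}=-P(a_{k+1}-a_k-v_k)$, induction gives
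\[
\|v_k\|\le2^{-k}\|l\|,\qquad\|a_{k+1}-a_k\|\le2\|v_k\|,\qquad\|a_k\|\le4\|l\|<r.
\]
The sequence is therefore well defined and converges to a point $a\in S$ with $Pa=l$ and $\|a\|\le4\|l\|$. This is the only point of $S\cap\B(0,r)$ that projects onto $l$. Put $\phi(l):=Qa$.

By \eqref{eq:Q}, $\phi$ is strictly differentiable at $0$ with derivative zero, and $\phi(0)=0$. On $V:=\{u\in\B(0,r):\|Pu\|<r/4\}$, the set $S$ is the zero set of $\psi(u):=Qu-\phi(Pu)$. Since $\nabla\psi(0)=Q$ maps onto $Z\cong\R^m$, we have $0\in\Sm(S)$.
\end{proof}

The next lemma adds points to $S$ without changing any of its Fr\'echet normal cones. The added points are of three types. They approach $S$ tangentially, or lie on chords of $S$, or leave $S$ in weakly null directions.

\begin{lemma}\label{lem:holes}
Let $E\subseteq\Gamma$ be closed. Suppose that every nonempty open subset of $\Gamma$ contained in $E$ contains a rough set. Then there is a set $H\subseteq\X\setminus S$, whose set of accumulation points is $E$, such that
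\begin{equation}\label{eq:inv}
\hat N(S\cup H,x)=\hat N(S,x)\qquad\forall x\in S.
\end{equation}
\end{lemma}

\begin{proof}
Let $(U_i)_{i\in I}$, where $0\notin I$, be a maximal family of pairwise disjoint rough sets contained in $E$. Put $U_0:=\Gamma\setminus E$. By the hypothesis and maximality, the union of the sets $U_i$, $i\in I\cup\{0\}$, is dense in $\Gamma$. Partition $I$ into $I_A$ and $I_F$ and fix numbers $\eps_i>0$, so that $U_i$ misses $A_{\eps_i}$ for $i\in I_A$ and misses $F_{\eps_i}$ for $i\in I_F$.

\medskip
\emph{Construction.} For $n\ge1$, let $D_n$ be a maximal subset of $E$ with mutual distances at least $2^{-n}$. By induction on $n$, we associate with each $z\in D_n$ a point $u$, said to be of level $n$. Choose $i\in I\cup\{0\}$ and $y\in U_i$ with $\|y-z\|<2^{-n-3}$, and put
\begin{equation}\label{eq:r}
r:=\frac1{8n}\min\{2^{-n},d_{\Gamma\setminus U_i}(y)\}>0.
\end{equation}
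Select $u\in\B(y,r)\setminus S$ by the following rules.
\begin{itemize}
\item[(a)] If $i=0$, take any such point. One exists because $y\in\Gamma$.
\item[(b)] If $i\in I_A$, then $y\notin A_{\eps_i}$. Take $u=a+v$, where $v=t(b-a)$, $a,b\in S\cap\B(y,r)$, $t\in[0,1]$ and $d_S(u)>\eps_i\|v\|$.
\item[(c)] If $i\in I_F$, let $C$ consist of the directions of all points $u'$ that were selected by this rule at some level $m<n$ and satisfy $\|u'-y\|<2^{-m-2}$. Since $y\notin F_{\eps_i}$, we can take $u=a+v$, where
\[
a\in S\cap\B(y,r/2),\qquad v\in M(C,n)\cap\B(0,r/2),\qquad d_S(u)>\eps_i\|v\|.
\]
Here $M(C,n)$ comes from Lemma \ref{lem:weak}. Necessarily $v\ne0$, and the \emph{direction} of $u$ is defined to be $v/\|v\|$.
\end{itemize}
In every case $\|u-z\|<2^{-n-2}$. Points of level $n$ are therefore more than $2^{-n-1}$ apart. In particular, each earlier level contributes at most one element to the set $C$ in (c), so $C$ is finite.

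Let $H$ be the set of all selected points. Each point of $E$ is within $2^{-n+1}$ of a point of level $n$. Conversely, along a convergent sequence of distinct points of $H$ the levels tend to infinity, so the limit lies in $E$. Thus $E$ is the set of accumulation points of $H$, and $S\cup H$ is closed.

\medskip
\emph{Verification of \eqref{eq:inv}.} The inclusion $\subseteq$ is clear. If the reverse inclusion fails, there are $x\in E$, $x^*\in K(x)$, $\eta>0$ and points $u_k\in H$ of strictly increasing levels $n_k$ such that $u_k\to x$ and
\begin{equation}\label{eq:contra}
\langle x^*,u_k-x\rangle\ge\eta\|u_k-x\|.
\end{equation}
We attach the index $k$ to the objects used in selecting $u_k$. Since $x^*\in\hat\partial d_S(x)$, for large $k$ we have
\[
\tfrac\eta2\|u_k-x\|\le d_S(u_k)<r_k.
\]
Hence $\|u_k-x\|$ and $\|y_k-x\|$ are at most $(1+2/\eta)r_k$. After discarding finitely many terms, \eqref{eq:r} yields
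\begin{equation}\label{eq:close}
\max\{\|u_k-x\|,\|y_k-x\|\}<\tfrac18\min\{2^{-n_k},d_{\Gamma\setminus U_{i_k}}(y_k)\}.
\end{equation}
In particular, $x\in U_{i_k}$ for all $k$. The sets $U_i$ are disjoint and $x\notin U_0$, so all $i_k$ equal one index $i\in I$. Consequently
\begin{equation}\label{eq:size}
\|v_k\|\le\eps_i^{-1}d_S(u_k)\le\eps_i^{-1}\|u_k-x\|,\qquad\|a_k-x\|\le(1+\eps_i^{-1})\|u_k-x\|.
\end{equation}

Suppose that $i\in I_A$. Then $a_k,b_k\to x$ in $S$. As $x^*\in\hat N(S,x)$, there are numbers $\gamma_k\ge0$ tending to $0$ such that
\[
\langle x^*,u_k-x\rangle\le\gamma_k\big((1-t_k)\|a_k-x\|+t_k\|b_k-x\|\big)\le\gamma_k\big(\|a_k-x\|+\|v_k\|\big).
\]
By \eqref{eq:size}, this contradicts \eqref{eq:contra}.

Suppose that $i\in I_F$, and let $w_k:=v_k/\|v_k\|$. For $j<k$, \eqref{eq:close} gives
\[
\|u_j-y_k\|<2^{-n_j-3}+2^{-n_k-3}<2^{-n_j-2},
\]
so $w_j\in C_k$. By Lemma \ref{lem:weak}, $w_k\to0$ weakly. Using \eqref{eq:size} again, we obtain
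\[
\langle x^*,u_k-x\rangle=\langle x^*,a_k-x\rangle+\|v_k\|\langle x^*,w_k\rangle\le o(\|u_k-x\|).
\]
This also contradicts \eqref{eq:contra}.
\end{proof}

We can now answer the question of the Introduction. Call a set \emph{admissible} for $S$ if it is the failure set of a defining function that satisfies the BCQ at every point of $S$.

\begin{theorem}\label{thm:main}
Let $\X$ be an Asplund space and $E$ a closed subset of $\Gamma=\operatorname{bd}(S)$. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $E$ is admissible for $S$.
\item[\rm(ii)] $E\cap\Sm(S)$ is meager in $\Gamma$.
\item[\rm(iii)] There is a nonnegative $1$-Lipschitz defining function $f$ of $S$ such that
\[
\hat\partial f(x)=\hat N(S,x)\cap\B_{\X^*}\qquad\forall x\in S,
\]
$f=d_S$ near each point of $S\setminus E$, and no estimate $d_S\le\tau f^{\alpha}$ with $\tau,\alpha>0$ holds near any point of $E$.
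\end{itemize}
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(ii). Let $f$ satisfy the BCQ on $S$ and have failure set $E$. By Theorem \ref{thm:generic}, $E\cap\Sm(S)$ misses the residual set $\Gamma_f$.

(ii)$\Rightarrow$(iii). Let $U\subseteq E$ be a nonempty open subset of $\Gamma$. If $U$ contained no rough set, then (ii) and Theorem \ref{thm:structure} would make $U$ meager, contrary to Baire's theorem. Hence Lemma \ref{lem:holes} applies and gives a set $H$.

Put $\omega(t):=e^{-1/t}$ for $t>0$ and $\omega(0):=0$. Since $0\le\omega'\le4e^{-2}<1$, the function
\begin{equation}\label{eq:f}
f:=\max\{d_{S\cup H},\ \omega\circ d_S\}
\end{equation}
is $1$-Lipschitz and satisfies $d_{S\cup H}\le f\le d_S$. Its zero set is $S$. For $x\in S$ it follows that
\[
\hat\partial d_{S\cup H}(x)\subseteq\hat\partial f(x)\subseteq\hat\partial d_S(x).
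\]
By \eqref{eq:dist} and \eqref{eq:inv}, both outer sets equal $K(x)$.

A point of $S\setminus E$ has positive distance from $H$, so $d_{S\cup H}=f=d_S$ near it. A point of $E$ is a limit of points $u\in H$, and at these points $f(u)=e^{-1/d_S(u)}$. This excludes every estimate $d_S\le\tau f^\alpha$.
\end{proof}

In particular, every closed nowhere dense subset of $\Gamma$ is admissible. So no assumption on $S$ alone can make the dual condition sufficient at a prescribed non-isolated point of $\Gamma$. The next corollary identifies the sets $S$ for which nothing worse happens.

\begin{corollary}\label{cor:dich}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\Sm(S)$ is residual in $\Gamma$.
\item[\rm(b)] For every defining function $f$, one has $\tau(f,\cdot)=\sigma(f,\cdot)$ on a residual subset of $\Gamma$.
\item[\rm(c)] The admissible sets are exactly the closed nowhere dense subsets of $\Gamma$.
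\end{itemize}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:generic} and \ref{thm:main}, (a) implies (b) and (c). If (a) fails, then $\Gamma$ contains a rough set $U$ by Theorem \ref{thm:structure}. Nonempty open subsets of $U$ are rough, so Lemma \ref{lem:holes} applies to $E=\cl(U)$. The function \eqref{eq:f} then has $\sigma(f,\cdot)\le1$ on $S$ and $\tau(f,\cdot)=+\infty$ on $U$. Hence (b) and (c) both fail.
\end{proof}

\begin{corollary}\label{cor:classes}
{\rm(a)} If $S\subseteq\R^n$ is semialgebraic, or more generally definable in an o-minimal structure, then the statements of Corollary \ref{cor:dich} hold.

{\rm(b)} Let $S$ be convex. If its closed affine hull has finite codimension and $S$ has nonempty interior in that hull, then the statements of Corollary \ref{cor:dich} hold. Otherwise every closed subset of $S$, including $S$ itself, is admissible.
\end{corollary}

\begin{proof}
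(a) The set $\Gamma$ is definable and has empty interior in $\R^n$. By $C^1$ stratification \cite{DM}, it is a $C^1$ submanifold of positive codimension near each point of a dense open subset of $\Gamma$. In a suitable coordinate ball about such a point, the complement of $\Gamma$ has two components if the codimension is one, and is connected otherwise. Each component is contained in $S$ or disjoint from $S$, and at least one is disjoint from $S$. The point is therefore smooth.

(b) Suppose that $S$ has nonempty interior in $\X$. Near each boundary point, $S$ is then the hypograph of a continuous concave function on an open subset of a closed hyperplane. That hyperplane is an Asplund space, so the function is Fr\'echet differentiable on a dense $G_\delta$ set. For continuous concave functions, Fr\'echet differentiability at a point implies strict differentiability there (see \cite{Phe}). Thus $\Sm(S)$ is locally residual in $\Gamma$, and hence residual.

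If $S$ has nonempty interior in a closed affine subspace of finite positive codimension, then $\Gamma=S$. The relative interior is open and dense in $S$ and consists of smooth points.

Conversely, let $x\in\Sm(S)$, with $\psi$ and $\Lambda$ as in Definition \ref{def:smooth}. If $\Lambda=(-\infty,0]$, then $S$ has interior points. If $\Lambda=\{0\}$, put $T:=\ker\nabla\psi(x)$ and write $\X=T\oplus Z$. The proof of Lemma \ref{lem:smooth} gives $\hat N(S,x)=T^\perp$, so $S\subseteq x+T$ by convexity. For small $w\in T$, the implicit function theorem gives $z\in Z$ with $x+w+z\in S$, and necessarily $z=0$. Hence $S$ has nonempty interior in $x+T$.

In the remaining case of (b) we therefore have $\Sm(S)=\emptyset$ and $\Gamma=S$, and Theorem \ref{thm:main} applies.
\end{proof}

The closed convex sets in the first alternative of (b) are exactly the compactly epi-Lipschitzian ones \cite{BLM}. Note that no definability or convexity of $f$ is required in Corollary \ref{cor:classes}.

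We next turn to intersections. Closed sets $S_1,S_2$ with $S_1\cap S_2=S$ are \emph{subtransversal} at $x\in S$ if $d_{S_1}+d_{S_2}$ has a local error bound at $x$. They have the \emph{strong Fr\'echet conical hull intersection property} (CHIP) if $\hat N(S,x)=\hat N(S_1,x)+\hat N(S_2,x)$ for all $x\in S$; see \cite{WTYchip}.

\begin{corollary}
Let $E\subseteq\Gamma$ be closed. There is a pair of closed sets with intersection $S$ and the strong Fr\'echet CHIP, whose subtransversality fails exactly on $E$, if and only if $E\cap\Sm(S)$ is meager in $\Gamma$.
\end{corollary}

\begin{proof}
For such a pair, \eqref{eq:dist} and the inclusion $\hat\partial d_{S_1}(x)+\hat\partial d_{S_2}(x)\subseteq\hat\partial(d_{S_1}+d_{S_2})(x)$ show that $d_{S_1}+d_{S_2}$ satisfies the BCQ on $S$. Necessity follows from Theorem \ref{thm:main}.

For sufficiency, take $H$ as in the proof of that theorem. The points of $H$ are isolated, so there are pairwise disjoint balls $\B(u,r_u)$, $u\in H$, with $0<r_u\le\min\{d_S(u),d_S(u)^2\}$. Put
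\[
S_1:=S\cup H,\qquad S_2:=\X\setminus\bigcup_{u\in H}\B(u,r_u).
\]
These sets are closed and their intersection is $S$. The strong Fr\'echet CHIP follows from \eqref{eq:inv} and $0\in\hat N(S_2,x)\subseteq\hat N(S,x)$. Near a point of $S\setminus E$ we have $d_{S_1}=d_S$, so the pair is subtransversal there. For $u\in H$ we have $d_{S_1}(u)+d_{S_2}(u)=r_u\le d_S(u)^2$, so subtransversality fails on $E$.
\end{proof}

\begin{remark}\label{rem:sharp}
(a) Theorem \ref{thm:generic} has no analogue for the limiting condition of \cite[Theorem 3.3]{WTY}. In $\R$, let $S=\{0\}$, $H=\{\pm2^{-n}:n\ge1\}$ and $f(x)=\max\{d_{S\cup H}(x),x^2\}$. The only boundary point is smooth. Since $\pm1\in\partial f(0)$, we have $N(S,0)\cap[-1,1]\subseteq[0,1]\partial f(0)$. Yet $f(2^{-n})=4^{-n}$, so there is no error bound at $0$.

(b) Theorem \ref{thm:main} does not extend to all Banach spaces. In $\ell_1$, the set $S=\{0\}$ has no smooth point, so $E=\{0\}$ satisfies (ii). Suppose that a defining function satisfies the BCQ at $0$ and that $f(u_k)/\|u_k\|\to0$ for some nonzero $u_k\to0$. Then $\limsup_k\langle x^*,u_k\rangle/\|u_k\|\le0$ for every $x^*$. The unit vectors $u_k/\|u_k\|$ are thus weakly null, contrary to Schur's theorem. Hence $E$ is not admissible.
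\end{remark}

\section{Conclusions}

For an arbitrary closed solution set in an Asplund space, we have determined all sets on which a local error bound can fail while the Fr\'echet BCQ holds everywhere. They are the closed subsets of the boundary whose smooth points form a meager subset of the boundary. The answer is the same for lower semicontinuous and for Lipschitz functions, for the BCQ and for the strong BCQ with constant one, and for subtransversality under the strong Fr\'echet CHIP. The subdifferential of the residual at a single point gives the exact modulus generically, for all defining functions, precisely when the solution set is generically smooth. We do not know the corresponding classification outside Asplund spaces; by Remark \ref{rem:sharp}(b), it must take a different form in $\ell_1$.

\begin{thebibliography}{99}

\bibitem{ADT} D. Aussel, A. Daniilidis, L. Thibault, Subsmooth sets: functional characterizations and related concepts, Trans. Amer. Math. Soc. 357 (2005), 1275--1301.

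\bibitem{AC} D. Az\'e, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, ESAIM Control Optim. Calc. Var. 10 (2004), 409--425.

\bibitem{BHP} J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semi-algebraic programming, arXiv:1705.08219.

\bibitem{BLM} J. M. Borwein, Y. Lucet, B. S. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000), 375--393.

\bibitem{Cho} G. Choquet, Convergences, Ann. Univ. Grenoble 23 (1947--48), 57--112.

\bibitem{CL} E. F. Collingwood, A. J. Lohwater, \emph{The Theory of Cluster Sets}, Cambridge University Press, 1966.

\bibitem{CK} N. D. Cuong, A. Y. Kruger, Error bounds revisited, arXiv:2012.03941.

\bibitem{CF} M. C\'uth, M. Fabian, Asplund spaces characterized by rich families and separable reduction of Fr\'echet subdifferentiability, J. Funct. Anal. 270 (2016), 1361--1378. Statement numbers refer to arXiv:1505.07604.

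\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.

\bibitem{FHKO} M. J. Fabian, R. Henrion, A. Y. Kruger, J. V. Outrata, Error bounds: necessary and sufficient conditions, Set-Valued Var. Anal. 18 (2010), 121--149.

\bibitem{Fort} M. K. Fort, Jr., Points of continuity of semi-continuous functions, Publ. Math. Debrecen 2 (1951), 100--102.

\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{Iof} A. D. Ioffe, Regular points of Lipschitz functions, Trans. Amer. Math. Soc. 251 (1979), 61--69.

\bibitem{LP} A. S. Lewis, J.-S. Pang, Error bounds for convex inequality systems, in \emph{Generalized Convexity, Generalized Monotonicity: Recent Results}, Kluwer, 1998, 75--110.

\bibitem{LMY} M. H. Li, K. W. Meng, X. Q. Yang, On error bound moduli for locally Lipschitz and regular functions, arXiv:1608.03360.

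\bibitem{Mor} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.

\bibitem{NP} H. V. Ngai, J.-P. Penot, Approximately convex sets, J. Nonlinear Convex Anal. 8 (2007), 337--371.

\bibitem{Pang} J.-S. Pang, Error bounds in mathematical programming, Math. Programming 79 (1997), 299--332.

\bibitem{Phe} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

\bibitem{Rob} S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975), 271--273.

\bibitem{WTY} Z. Wei, M. Th\'era, J.-C. Yao, On error bounds of inequalities in Asplund spaces, arXiv:2311.09884.

\bibitem{WTYchip} Z. Wei, M. Th\'era, J.-C. Yao, Subtransversality and strong CHIP of closed sets in Asplund spaces, arXiv:2309.03408.

\bibitem{WTYsub} Z. Wei, M. Th\'era, J.-C. Yao, Metric subregularity of multifunctions and applications to characterizations of Asplund spaces, arXiv:2509.11004.

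\bibitem{WY} Z. Wei, J.-C. Yao, On constraint qualifications of a nonconvex inequality, arXiv:1703.03966.

\bibitem{ZN04} X. Y. Zheng, K. F. Ng, Metric regularity and constraint qualifications for convex inequalities on Banach spaces, SIAM J. Optim. 14 (2004), 757--772.

\bibitem{ZN08} X. Y. Zheng, K. F. Ng, Linear regularity for a collection of subsmooth sets in Banach spaces, SIAM J. Optim. 19 (2008), 62--76.

\bibitem{ZN09} X. Y. Zheng, K. F. Ng, Calmness for L-subsmooth multifunctions in Banach spaces, SIAM J. Optim. 19 (2009), 1648--1673.

\end{thebibliography}

\end{document}
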